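# Exact accuracy of the normal approximation for kernel regression in vector and product metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the worst-case Kolmogorov distance between the Nadaraya-Watson (NW) estimator and its normal limit when the data are strongly mixing and the regressor lies in a product of metric spaces. No density is assumed. We give explicit bounds in terms of the sample size and the small cube probability, both for the usual normalization and for normalization by the long-run variance. Lower bounds show that these orders are exact at every sample size and bandwidth, except for a logarithm at one value of the mixing exponent. The results sharpen the asymptotic normality theorem of Schafgans and Zinde-Walsh (2026) and require weaker assumptions. They also identify the mixing rate that is necessary and sufficient for the square-root accuracy of independent data to hold at all bandwidths. That rate is strictly faster than the one in the classical condition for a sample mean.

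## 1 Introduction

This paper determines the accuracy of the normal approximation to the Nadaraya-Watson (NW) estimator in the model
$$Y=m(X)+u,\qquad E(u|X)=0,\tag{1}$$
with serially dependent observations. The regressor may be a vector with a singular distribution, a function, or a list of objects from different metric spaces.

Asymptotic normality with a functional regressor was obtained by Ferraty et al. (2007) and Geenens (2015) for independent data, and by Masry (2005) under strong mixing. Schafgans and Zinde-Walsh (2026), SZ below, covered singular distributions and products of metric spaces. Their Theorem 1 gives a normal limit when $nP\to\infty$, where $P$ is the probability of the cuboid on which the kernel is supported. It does not bound the error of the approximation.

Error bounds for sums of dependent variables have a long history. Tikhomirov (1980) obtained $n^{-1/2}\log^2n$ under exponential strong mixing. The order $n^{-1/2}$ was reached by Bolthausen (1982) for Harris chains, by Rio (1996) under uniform mixing, and by Jirak (2016, 2026) for functions of independent innovations. Under polynomial strong mixing it was reached by Dedecker and Rio (2008) in Wasserstein distance, and by Lahiri and Sun (2009) for sample quantiles. These results concern a fixed sequence. The summands of a kernel estimator change with $n$, and most of them vanish.

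For kernel estimators, Bae and Polonik (2026) gave Berry-Esseen bounds on manifolds. The work closest to ours is Kuffner et al. (2019), on the density estimator on the line with bounded joint densities of all orders. Their error is $O((nh)^{-1/2}+h\log n)$ under exponential mixing. Under polynomial mixing their bound contains a term larger than $(nh)^{-1/4}$.

We obtain the exact worst-case order of the error as a function of $n$, $P$, the number of moments and the polynomial mixing rate. Besides mixing, only pairs of observations are restricted, and the restriction is weaker than in SZ. We treat both the normalization of SZ and normalization by the long-run variance, which remains valid at mass points.

Section 2 gives the assumptions, Section 3 the upper and lower bounds, and Section 4 their consequences for the bandwidth. All proofs are in Appendices A and B.

## 2 The set-up and assumptions

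Let $\Xi^{[q]}$ be a product of $q$ metric or semi-metric spaces with measurable distances $\|\cdot\|_l$. The process $\{(X_i,Y_i)\}_{i\in\mathbb Z}$ is strictly stationary with values in $\Xi^{[q]}\times\mathbb R$. For a point $x$ and bandwidths $h=(h^1,\dots,h^q)$ put $\bar h=\max_lh^l$ and
$$C(x,h)=\{z:\|z^l-x^l\|_l\le h^l,\ l=1,\dots,q\},\qquad P=P_X(C(x,h))>0,\qquad N=nP.$$
Let $I_i$ be the indicator of $X_i\in C(x,h)$.

The assumptions are imposed at this one pair $(x,h)$. They involve constants $0<L\le1\le M$, $\zeta>0$, $0<\tau\le1$ and $\kappa$. Positive constants denoted $c$ or $C$ depend only on these, and never on $n$, $x$ or $h$. We write $p=2+\zeta$ and $\zeta_1=\min(\zeta,1)$.

### 2.1 The Nadaraya-Watson (NW) estimator

With $K_i=K(\|x^1-X_i^1\|_1/h^1,\dots,\|x^q-X_i^q\|_q/h^q)$ and $0/0=0$, define
$$\widehat m(x)=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad m_h=\frac{EK_0Y_0}{EK_0},\qquad \xi_i=K_i(Y_i-m_h).$$
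The marginal and long-run variances of $\xi_i$ are
$$\sigma_1^2=E\xi_0^2,\qquad \sigma_2^2=E\xi_0^2+2\sum_{l\ge1}E\xi_0\xi_l.\tag{2}$$
We study the statistics
$$T_j=\frac{\sqrt n\,EK_0}{\sigma_j}\,(\widehat m(x)-m_h),\qquad j=1,2,$$
through the distance $\Delta(T)=\sup_z|\Pr(T\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function.

### 2.2 The kernel

**Assumption 1** [Kernel] $0\le K_0\le MI_0$ and $EK_0\ge LP$.

Both cases of SZ satisfy this (see their Lemma B.1): a type I kernel with any measure, and a kernel such as the Epanechnikov with a doubling measure. Smoothness and monotonicity of $K$ play no further role.

### 2.3 Moments, joint measure and mixing

**Assumption 2** [Moments and Joint Measure] With $W_i=(1+|Y_i|)I_i$,

(a) $EW_0^p\le MP$;

(b) $EW_0W_l\le MP^{1+\tau}$ for every $l\ge1$.

Let $\mathcal F_a^b$ be generated by the observations at dates $a$ to $b$. Let $\alpha(l)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal F_{-\infty}^0$ and $B\in\mathcal F_l^\infty$.

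**Assumption 3** [Mixing] $\alpha(l)\le Ml^{-\kappa}$ for $l\ge1$, where
$$\kappa>\kappa_0=\frac{2+\zeta}{\zeta}+\frac1\tau .$$

The assumptions of SZ imply ours for small $h$. We read their conditional moment bound as uniform near $x$, which is how their proof uses it; this gives 2(a). Their joint measure condition is $EI_0I_l\le CP^2$. By Hölder's inequality it yields
$$EW_0W_l\le\|W_0\|_p^2\,(EI_0I_l)^{\zeta/p}\le CP^{1+\zeta/p}.$$
So 2(b) holds with $\tau=\zeta/p$, and Assumption 3 becomes exactly their condition $\kappa>2(2+\zeta)/\zeta$. Their Assumptions 3(d) and 3(e) are not needed.

If in addition $E(W_0W_l|X_0,X_l)$ is bounded uniformly in $l$, then $\tau=1$ and $\kappa>2(1+\zeta)/\zeta$ suffices. This is the usual condition for negligible covariances (Masry, 2005).

Exponents $\tau<1$ for the joint measure appear in Ferraty and Vieu (2006). They accommodate lagged regressors $X_i=(Z_i,\dots,Z_{i-q+1})$ at a point $(z,\dots,z)$. There one typically has $P\asymp h^q$ and $EI_0I_1\asymp h^{q+1}$, which SZ exclude for $q\ge2$.

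## 3 Accuracy of the normal approximation for the NW estimator

The least favorable dependence consists of rare episodes in which the regressor stays in the cuboid. Three scales describe it:
$$\ell=P^{-\tau\kappa_0/\kappa},\qquad J=\ell P^{-\tau/\zeta},\qquad V=\ell P^\tau=P^{\tau(1-\kappa_0/\kappa)}.\tag{3}$$
An episode lasts about $\ell$ periods and adds about $J$ to $\sum\xi_i$. Together the episodes account for a share $V$ of the variance. Note that $1\le\ell\le1/P$, $\ell\le J$ and $V\le1$. Put
$$\gamma=\frac{\kappa\zeta-p}{\kappa+p},\qquad \gamma_*=\frac{\zeta(\kappa-\kappa_0)}{\kappa+\zeta\kappa_0},\qquad \gamma_0=\min(\gamma_*,1).$$
Then $0<\gamma_*<\gamma<\zeta$ and $V=J^{-\gamma_*}$.

For $0<s\le1$ let $G(s)=s^{\min(\gamma,1)}$ if $\gamma\ne1$, and $G(s)=s\log(e/s)$ if $\gamma=1$. For $s>1$ let $G(s)=1$. The two rates are
$$R_1=N^{-\zeta_1/2}+\min\Big\{V,\ \big(nP^{\tau(\kappa+1)}\big)^{1/(\kappa+2)}\Big\},\qquad R_2=N^{-\zeta_1/2}+V\,G\big(J/\sqrt N\big).\tag{4}$$

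**Theorem 1** *Under Assumptions 1-3, for every $n$ with $N\ge1$:*

*(a) if $\sigma_1^2\ge LP$, then $\Delta(T_1)\le CR_1$;*

*(b) if $\sigma_2^2\ge LP$, then $\Delta(T_2)\le CR_2$; moreover $R_2\le CN^{-\gamma_0/2}$;*

*(c) $|\sigma_2^2-\sigma_1^2|\le CPV$ and $|E\widehat m(x)-m_h|\le CN^{-(1+\zeta_1)/2}$. In particular, (a) and (b) also hold with $\widehat m(x)$ centered at $E\widehat m(x)$.*

Write $\mu_2(z)=E(u^2|X=z)$. The statistic in Theorem 1(a) of SZ is
$$T^*=\frac{\sqrt n\,EK_0}{\sqrt{\mu_2(x)EK_0^2}}\,\big(\widehat m(x)-E\widehat m(x)\big).$$

**Corollary 1** *Let Assumptions 1-3 hold and $N\ge1$. Suppose that for $z\in C(x,h)$ we have $\mu_2(z)\ge L$, $|\mu_2(z)-\mu_2(x)|\le\omega(h)$ and $|m(z)-m(x)|\le M\bar h^\delta$. Then*
$$\Delta(T^*)\le C\big(R_1+\omega(h)+\bar h^{2\delta}\big).$$
*Centering at $m(x)$ adds at most $C\sqrt N\,\bar h^\delta$.*

**Remarks.**

1. If $h\to0$, $P\to0$, $N\to\infty$ and $\mu_2$ is continuous at $x$, the bound in Corollary 1 tends to zero. This recovers the limit of SZ under weaker assumptions. No further condition links the bandwidth to the mixing rate, as in El Machkouri (2011) for density estimation.

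2. At a mass point $V$ does not vanish, and the normalization in $T^*$ can be wrong. For example, if $X_i\equiv x$ then $\widehat m(x)$ is the sample mean, whose variance involves the autocovariances of $u_i$. The theorem of SZ therefore needs a proviso at such points. Part (b) gives the correct normalization there.

3. By (c), when $P$ is small the variance condition in (a) implies the one in (b), with $L/2$ in place of $L$.

4. The normalizations are population quantities, as in SZ. We do not treat estimated variances.

The next theorem shows that neither rate can be improved over the class of processes allowed by the assumptions.

**Theorem 2** *Fix $\zeta$, $\tau$ and $\kappa>\kappa_0$. There are $L,M,c>0$ with the following property. For $j=1,2$, every $n$ and every $P\in[1/n,1/2]$, some process with small cube probability $P$ satisfies Assumptions 1-3, $\sigma_j^2\ge LP$ and*
$$\Delta(T_j)\ge cR_j.$$
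*When $\gamma=1$, the logarithm in $G$ is omitted from this lower bound. One can take $X_i$ uniform on $[0,1]$, $m=0$, the uniform kernel, $x=0$ and $h=P$, with $T_1=T^*$.*

## 4 Implications for bandwidth selection

By Theorem 2 with $N\asymp J^2$, the exponent $\gamma_0$ in Theorem 1(b) cannot be increased. Hence the error of $T_2$ is $O(N^{-1/2})$, uniformly over processes and bandwidths, if and only if
$$\kappa(\zeta-1)\ge2\zeta\kappa_0.\tag{5}$$
The condition of Bolthausen (1982) and Dedecker and Rio (2008) for a sample mean corresponds to $\gamma>1$, which is weaker. With four moments and $\tau=1$ it reads $\kappa>8$, whereas (5) reads $\kappa\ge12$. The additional requirement comes from intermediate bandwidths.

Table 1 shows that neither normalization is always better. Small cuboids favor $T_1$, because the episodes that drive the long-run variance then seldom occur in the sample.

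*Table 1: Exact worst-case orders for $\zeta=2$, $\tau=1$, $\kappa=6$.*

| $P$ | $1/2$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |
|---|---|---|---|---|---|
| $\Delta(T_1)$ | $1$ | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-9/40}$ | $n^{-1/4}$ |
| $\Delta(T_2)$ | $n^{-2/5}$ | $n^{-13/50}$ | $n^{-1/6}$ | $n^{-1/5}$ | $n^{-1/4}$ |

Proposition A.1 below also applies to $K_i-EK_i$, and so to the standardized density estimator with a bounded, compactly supported kernel. On the line, suppose the marginal density is continuous and positive at $x$, the bivariate densities are uniformly bounded, and $\kappa>2$. The error is then $O((nh)^{-1/2}+h^{1-2/\kappa-\varepsilon})$ for every $\varepsilon>0$. A suitable bandwidth makes this $O(n^{-(\kappa-2)/(3\kappa-4)+\varepsilon})$. The best order in Theorem 1 of Kuffner et al. (2019) is $n^{-(\kappa-1)(\kappa-2)/(5\kappa^2-5\kappa-4)}$, which is slower for every $\kappa>2$.

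# Supplemental Material

Appendix A derives the normal approximation for sums. Appendix B proves the results of Section 3.

## A The general technical results

Throughout this appendix Assumption 3 holds, so that $\kappa>2$. Here $\xi_i$ is any centered real function of $(X_i,Y_i)$ with
$$E|\xi_0|+E|\xi_0|^p\le MP,\qquad E|\xi_0\xi_l|\le MP^{1+\tau}\quad(l\ge1).\tag{A.1}$$
Define $\sigma_1,\sigma_2$ by (2), and put $S_k=\xi_1+\dots+\xi_k$ and $\varphi_k=\varphi_k(t)=Ee^{\mathrm itS_k}$.

We use two classical inequalities. Let $F$ and $F'$ be complex and measurable for $\mathcal F_{-\infty}^0$ and $\mathcal F_l^\infty$ respectively, and write $\operatorname{cov}(F,F')=EFF'-EF\,EF'$. For $1\le a,a'\le\infty$ with $1/a+1/a'\le1$, Davydov's (1968) inequality states
$$|\operatorname{cov}(F,F')|\le C\alpha(l)^{1-1/a-1/a'}\|F\|_a\|F'\|_{a'}.\tag{A.2}$$
Esseen's inequality (Feller, 1971, XVI.3) states that for centered $T$ and any $A>0$,
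$$\Delta(T)\le C\int_0^A|Ee^{\mathrm itT}-e^{-t^2/2}|\,\frac{dt}t+\frac CA .$$

Let $b=\lceil\ell\rceil$, $B_0=\{1,\dots,b\}$ and $B_j=\{2^{j-1}b+1,\dots,2^jb\}$ for $j\ge1$. Put $\beta=1+\kappa/p$, $V_j=2^{-j\beta\gamma}V$ and $J_j=2^{j\beta}J$. Since $\ell^{-\kappa}=P^{1+\tau p/\zeta}$, for $0\le\theta\le\zeta$ we have the identity
$$(2^j\ell)^{1+\theta-\kappa(\zeta-\theta)/p}\,P^{(2+\theta)/p}=PV_jJ_j^\theta.\tag{A.3}$$
If $\gamma<1$ then $\gamma<\zeta_1$, and if $\gamma\ge1$ then $\zeta_1=1$. Summing geometric series therefore gives
$$\sum_{j\ge0}V_j\min(1,J_js)^{\zeta_1}\le CVG(Js)\le Cs^{\gamma_0}\qquad(s>0).\tag{A.4}$$
The last step uses $G(s)\le Cs^{\gamma_0}$ and $VJ^{\gamma_0}\le1$.

**Lemma A.1** *For $j\ge0$, $\sum_{l\in B_j}|E\xi_0\xi_l|\le CPV_j$. Hence $|\sigma_2^2-\sigma_1^2|\le CPV$, $\sigma_1^2+\sigma_2^2\le CP$ and $ES_k^2\le CkP$.*

**Proof of Lemma A.1.** For $j=0$ use (A.1). For $j\ge1$ use (A.2) with $a=a'=p$, and then (A.3) with $\theta=0$. ∎

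The next lemma compares $\varphi_k$ with two Gaussian characteristic functions. Part (b) is a Fourier form of the Lindeberg telescoping used by Dedecker and Rio (2008). The new point is to use the joint measure up to lag $\ell$ and mixing beyond it.

**Lemma A.2** *Let $0<t\le1$ and $k\ge1$.*

*(a)* $\ |\varphi_k-e^{-k\sigma_1^2t^2/2}|\le Ck\big(Pt^{2+\zeta_1}+(t^2P^{1+\tau})^{(\kappa+1)/(\kappa+2)}\big).$

*(b) For any $a\ge\sum_{i=0}^{k-1}e^{-i\sigma_2^2t^2/2}$,*
$$|\varphi_k-e^{-k\sigma_2^2t^2/2}|\le CaPt^2\big(t^{\zeta_1}+VG(Jt)+VG(J/a)\big).$$

**Proof of Lemma A.2.** (a) Fix an integer $l\ge1$. We have
$$\varphi_{i+j}-\varphi_i\varphi_j=\operatorname{cov}\big(e^{\mathrm itS_i}-1,\ e^{\mathrm it(S_{i+j}-S_i)}\big).$$
Remove the first $\min(j,l)$ summands from the second exponent. By (A.1) the covariance changes by at most $Ct^2ilP^{1+\tau}$. What remains is zero if $j\le l$, and at most $C\alpha(l)$ otherwise.

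Taking $i=1$ repeatedly gives $|\varphi_j-\varphi_1^j|\le Ct^2jlP^{1+\tau}$ for $j\le l$. Taking $i=l$ a total of $\lfloor k/l\rfloor$ times then gives
$$|\varphi_k-\varphi_1^k|\le Ck\big(t^2lP^{1+\tau}+l^{-\kappa-1}\big).$$
Choose $l=\lceil(t^2P^{1+\tau})^{-1/(\kappa+2)}\rceil$. Taylor's formula gives $|\varphi_1-e^{-\sigma_1^2t^2/2}|\le CPt^{2+\zeta_1}$, and (a) follows.

(b) Put $f(z)=\min(1,t|z|)^{\zeta_1}$, which is the smaller of $(t|z|)^\theta$ for $\theta\in\{0,\zeta_1\}$. Put $\Lambda=t^{\zeta_1}+VG(Jt)$. By (A.4), $\sum_jV_jf(J_j)\le C\Lambda$.

For $j\ge0$ let $D_j$ be the sum of $\xi_i$ over $i\in B_j$ with $i\le k$, and let $Z_j=\exp(\mathrm it\sum_{j'\ge j}D_{j'})$. Set $D_{-1}=\xi_0/2$. For $j\ge0$,
$$Z_j-Z_{j+1}=\mathrm itD_jZ_{j+2}+\rho_j,\qquad |\rho_j|\le Ct\,(|D_j|+|D_{j+1}|)\,f(|D_j|+|D_{j+1}|).$$
By stationarity $\varphi_{k+1}-\varphi_k=E(e^{\mathrm it\xi_0}-1)Z_0$. Expand the first factor to second order. Since $E\xi_0=0$ and $Z_j=1$ for large $j$,
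$$\varphi_{k+1}-\varphi_k=-t^2\sum_{j\ge-1}E\xi_0D_jZ_{j+2}+\mathrm it\sum_{j\ge0}E\xi_0\rho_j-\frac{t^2}2E\xi_0^2(Z_0-Z_1)+O(Pt^{2+\zeta_1}).\tag{A.5}$$

Let $\bar S=|\xi_1|+\dots+|\xi_{2b}|$. By (A.1), $E|\xi_0|\bar S\le C\ell P^{1+\tau}$ and $E|\xi_0|\bar S^{1+\zeta}\le C\ell^{1+\zeta}P$. Hölder's inequality gives $E|\xi_0|\bar S^{1+\theta}\le CPVJ^\theta$ for $0\le\theta\le\zeta$. Hence
$$E|\xi_0|\bar Sf(\bar S)\le CPVf(J).$$
This bounds $|E\xi_0\rho_0|$ by $CtP\Lambda$. It also gives $E\xi_0^2|Z_0-Z_1|\le CP\Lambda$, because $\xi_0^2f(\bar S)\le\xi_0^2f(\xi_0)+|\xi_0|\bar Sf(\bar S)$.

For $j\ge1$, $\rho_j$ depends only on dates after $2^{j-1}b$, and $\|D_j\|_p\le C2^j\ell P^{1/p}$. Apply (A.2) with exponents $p$ and $p/(1+\theta)$, and then (A.3), for both values of $\theta$. This gives $|E\xi_0\rho_j|\le CtPV_jf(J_j)$. So all terms of (A.5) after the first sum are $O(Pt^2\Lambda)$.

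The first sum in (A.5) equals
$$\varphi_k\sum_{j\ge-1}E\xi_0D_j+\sum_{j\ge-1}(E\xi_0D_j)\,E(Z_{j+2}-Z_0)+\sum_{j\ge1}\operatorname{cov}\big(\xi_0(D_{-1}+\dots+D_{j-2}),\,Z_j-Z_{j+1}\big).$$
For the middle sum, $|E(Z_{j+2}-Z_0)|\le\min(2,Ct2^j\ell P)$. This is at most $Ct$ for $j=-1$, and at most $Cf(J_j)$ for $j\ge0$. By Lemma A.1 the middle sum is $O(P\Lambda)$.

In the last sum the two arguments are at least $2^{j-2}b$ dates apart, and $|Z_j-Z_{j+1}|\le2f(D_j)$. Apply (A.2) with exponents $p/2$ and $p/\theta$, and then (A.3). The $j$th term is at most $CPV_jf(J_j)$, so this sum is also $O(P\Lambda)$.

Finally, $\sum_jE\xi_0D_j=\sigma_2^2/2-c_k$ with $c_k=\sum_{l>k}E\xi_0\xi_l$. Thus for every $k\ge0$,
$$|\varphi_{k+1}-e^{-\sigma_2^2t^2/2}\varphi_k|\le CPt^2\Lambda+t^2|c_k|.$$
Iterating from $\varphi_0=1$ adds these errors with weights in $[0,1]$ of total at most $a$. By Lemma A.1, $|c_i|\le CP\sum_{j:2^jb>i}V_j$. The weighted sum of the $|c_i|$ is therefore at most $CP\sum_jV_j\min(a,2^jb)$. Since $2^jb\le2J_j$, (A.4) bounds this by $CaPVG(J/a)$. ∎

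In the next two lemmas we assume $\sigma_2^2\ge LP$. Put $\lambda=\kappa+2>4$ and
$$\chi_k(t)=\sup\big|E\,Fe^{\mathrm itS_k}F'\big|.$$
The supremum is over $|F|,|F'|\le1$, measurable for $\mathcal F_{-\infty}^0$ and $\mathcal F_{k+1}^\infty$ respectively. The function $\chi_k$ is even and dominates $|\varphi_k|$. The following proof adapts Tikhomirov's (1980) device of multiplying many small factors.

**Lemma A.3** *There is a constant $t_0\in(0,1]$ such that for $0<t\le t_0$:*

*(a) $\chi_k(t)\le C(e^{-ckPt^2}+t^\lambda)$ for all $k$;*

*(b) if $\sigma\in\{\sigma_1,\sigma_2\}$, $\sigma^2\ge LP$ and $\psi_k=e^{-k\sigma^2t^2/2}$, then*
$$|\varphi_n-\psi_n|\le Ce^{-cNt^2}\max_{k\le n}|\varphi_k-\psi_k|+Ct^\lambda .$$

**Proof of Lemma A.3.** Let $g=\lceil P^{-1}t^{-\lambda/\kappa}\rceil$. Then $\alpha(g)\le Mt^\lambda$ and $gPt^2\le2t^{1-2/\kappa}$. Fix an integer $d$ with $d(1-2/\kappa)\ge2\lambda$.

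Suppose $kPt^2\ge1$ and $t_0$ is small. We can then place $d$ intervals of length $g$ in $\{1,\dots,k\}$, separated by at least $g$ dates, leaving at least $k/4$ dates at each end. For $A\subset\{1,\dots,d\}$ let $S(A)$ be the sum of $\xi_i$ over the intervals indexed by $A$. For any random variable $|\Theta|\le1$, (A.2) and Lemma A.1 give
$$\Big|\sum_A(-1)^{|A|}E\,\Theta e^{-\mathrm itS(A)}\Big|\le E\prod_{r=1}^d\big|1-e^{-\mathrm itS(\{r\})}\big|\le(tE|S_g|)^d+C\alpha(g)\le Ct^\lambda.\tag{A.6}$$

Take $\Theta=e^{\mathrm itS_k}$. Deleting the intervals in $A\ne\varnothing$ leaves pieces of lengths $k_0,\dots,k_{|A|}$, of which the first and last are at least $k/4$. Factorizing by (A.2),
$$\varphi_k=\sum_{A\ne\varnothing}(-1)^{|A|+1}\prod_{r=0}^{|A|}\varphi_{k_r}+O(t^\lambda).\tag{A.7}$$

(a) Lemma A.2(b) with $a=1+2/(LPt^2)$, together with (A.4), shows that
$$|\varphi_k|\le C(e^{-ckPt^2}+t^\theta)\quad\text{for all }k\tag{A.8}$$
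holds with $\theta=\gamma_0$. The bound is trivial for $kPt^2<1$. Otherwise (A.7) gives $|\varphi_k|\le C\sup_{j\ge k/4}|\varphi_j|^2+Ct^\lambda$. So (A.8) for $\theta$ implies (A.8) for $\min(2\theta,\lambda)$, with new constants. After a fixed number of steps it holds for $\lambda$.

For $\chi_k$ we may assume $kPt^2\ge4$. Apply (A.6) to $\Theta=Fe^{\mathrm itS_k}F'$, and factorize each term with $A\ne\varnothing$ at its first deleted interval. This gives
$$|E\Theta|\le C\sup_{j\ge k/4}|EFe^{\mathrm itS_j}|+Ct^\lambda.$$
Apply (A.6) to $Fe^{\mathrm itS_j}$ and factorize at the last deleted interval. We obtain $|E\Theta|\le C\sup_{j\ge k/16}|\varphi_j|+Ct^\lambda$, and (a) follows.

(b) We may assume $Nt^2\ge1$. The numbers $\psi_k$ also satisfy (A.7) with $k=n$, because
$$\Big|\sum_A(-1)^{|A|}\psi_{n-|A|g}\Big|=\psi_{n-dg}(1-\psi_g)^d\le Ct^\lambda.$$
Subtract the two relations and exchange the factors one at a time. Every resulting term contains one difference $\varphi_{k_r}-\psi_{k_r}$. It also contains a factor $\varphi_j$ or $\psi_j$ with $j\ge n/4$, which is at most $C(e^{-cNt^2}+t^\lambda)$. ∎

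The term $t^\lambda$ does not decrease with $n$, so higher frequencies need another argument. It combines a moment induction on the block length, in the manner of Ibragimov (1975), with van der Corput's averaging over shifts.

**Lemma A.4** *There is a constant $t_1\in(0,t_0]$ such that, with $t_2=N^{-1/(2\lambda)}$ and $N\ge C$,*
$$\int_{t_2}^{t_1}|\varphi_n(t)|\,\frac{dt}t\le CN^{-1/2}.$$

**Proof of Lemma A.4.** Let $\varepsilon=(\lambda-4)/(10\lambda)$, and fix an integer $Q$ with $Q^{4\varepsilon}\ge200$. By Lemma A.3(a) there are constants $t_1\le t_0$ and $A_0\ge1$ such that $\chi_k(t)\le2Q^{-14}$ whenever $0<t\le t_1$ and $kPt^2\ge A_0$.

*Step 1.* For real $\theta$ put $U_k(\theta)=k^{-1}\sum_{j=1}^ke^{\mathrm ij\theta+\mathrm itS_j}$ and $\Gamma_k=E|U_k(\theta)|^4$. We show that
$$\Gamma_k\le C(kPt^2)^{-2+4\varepsilon}\quad\text{if }k\text{ is a power of }Q\text{ and }0<t\le t_1.\tag{A.9}$$

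Split $\{1,\dots,Qk\}$ into $Q$ blocks of length $k$. Then $U_{Qk}=Q^{-1}\sum_re^{\mathrm itS_{(r-1)k}}U^{(r)}$, where $U^{(r)}$ depends only on block $r$ and $|U^{(r)}|$ is distributed as $|U_k|$. Expand $E|U_{Qk}|^4$ as an average of $Q^4$ terms, and order the indices of a term as $r_1\le r_2\le r_3\le r_4$.

At most $96Q^2$ terms have both $r_2-r_1\le1$ and $r_4-r_3\le1$. Each is at most $\Gamma_k$ in modulus.

In every other term a whole block separates one index from the other three. Exactly two of the four factors are conjugated, so the sum $S'$ over that block enters as $e^{\pm\mathrm itS'}$. The term is thus $EFe^{\pm\mathrm itS'}F'$, where $F$ depends on earlier dates and $F'$ on later dates. Here $|F|,|F'|\le1$, and $\|F\|_{4/3}\|F'\|_{4/3}\le\Gamma_k$ by Hölder's inequality.

Truncate $F$ at $Q^6\|F\|_{4/3}$. The discarded part has $L^1$ norm at most $Q^{-2}\|F\|_{4/3}$. Do the same for $F'$. Bound the truncated product using $\chi_k$, and apply (A.2) to the moduli in the two remainders. This gives
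$$|EFe^{\pm\mathrm itS'}F'|\le(Q^{12}\chi_k(t)+2Q^{-2})\Gamma_k+C\alpha(k).$$
Hence $\Gamma_{Qk}\le100Q^{-2}\Gamma_k+Ck^{-2}$ when $kPt^2\ge A_0$. For such $k$ the quantity $\nu_k=(kPt^2)^{2-4\varepsilon}\Gamma_k$ satisfies $\nu_{Qk}\le\nu_k/2+C$. Also $\nu_k\le(QA_0)^2$ when $kPt^2\le QA_0$, which includes $k=1$. Induction proves (A.9).

*Step 2.* Let $k$ be the largest power of $Q$ not exceeding $n/2$, and put
$$H(t)=k^{-1}\sum_{j=1}^ke^{\mathrm it(S_{n+j}-S_j)},\qquad\text{so that}\quad EH(t)=\varphi_n(t).$$
In $|H(t)|^2$ the dates $k+1,\dots,n$ cancel. With $\varphi_{-j}=\overline{\varphi_j}$, (A.2) gives
$$E|H(t)|^2\le k^{-2}\sum_{j,j'=1}^k|\varphi_{j-j'}|^2+Cn^{-2}.$$
The sequence $\varphi_j$ is positive definite, since $\varphi_{j-j'}=Ee^{\mathrm itS_j}e^{-\mathrm itS_{j'}}$. By Herglotz's theorem, $\overline{\varphi_j}=\int e^{\mathrm ij\theta}\,d\varpi(\theta)$ for a probability measure $\varpi$. The first term on the right therefore equals $\int E|U_k(\theta)|^2d\varpi(\theta)$. By (A.9),
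$$E|H(t)|^2\le C(Nt^2)^{-1+2\varepsilon}\le CN^{-1+1/\lambda+2\varepsilon},\qquad t_2\le t\le t_1.\tag{A.10}$$

*Step 3.* Let $w=N^{-(1+\varepsilon)/\lambda}\le t_2$, and let $\mathcal I\subset[t_2,t_1]$ be an interval of length at most $w$. Choose $|a(t)|=1$ with $a(t)\varphi_n(t)=|\varphi_n(t)|$. Then
$$\Big(\int_{\mathcal I}|\varphi_n|\Big)^2\le E\Big|\int_{\mathcal I}aH\Big|^2\le\iint_{\mathcal I^2}\big|EH(t)\overline{H(t')}\big|\,dt\,dt'.$$
Where $|t-t'|\le N^{-1/2+\varepsilon}$ use (A.10) and the Cauchy-Schwarz inequality. Elsewhere, note that $H(t)\overline{H(t')}$ is an average of products $Fe^{\mathrm i(t-t')(S_n-S_k)}F'$, with $F$ depending on dates up to $k$ and $F'$ on dates after $n$. By Lemma A.3(a) the integrand there is at most
$$\chi_{n-k}(t-t')\le C(e^{-cN^{2\varepsilon}}+w^\lambda)\le CN^{-1-\varepsilon}.$$
Since $1/2-2/\lambda=5\varepsilon$, we obtain
$$\Big(\frac1w\int_{\mathcal I}|\varphi_n|\Big)^2\le CN^{-3/2+2/\lambda+4\varepsilon}+CN^{-1-\varepsilon}\le CN^{-1-\varepsilon}.$$
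Cut $[t_2,t_1]$ at the points $t_2+jw$. The integral in the lemma is at most
$$CN^{-(1+\varepsilon)/2}\sum_{0\le j\le1/w}\frac w{t_2+jw}\le CN^{-(1+\varepsilon)/2}\log N\le CN^{-1/2}.\qquad∎$$

**Proposition A.1** *Under (A.1) and Assumption 3, let $j\in\{1,2\}$, $\sigma_j^2\ge LP$ and $N\ge1$. Then $\Delta\big(S_n/(\sigma_j\sqrt n)\big)\le CR_j$.*

**Proof of Proposition A.1.** We may assume that $N$ is large. For $j=1$ we may also assume that $P$ is small, since otherwise $R_1\ge c$. By Lemma A.1, in both cases $\sigma_2^2\ge LP/2$, so Lemmas A.3 and A.4 apply.

Use Esseen's inequality with $A=t_1\sigma_j\sqrt n$. Apply Lemma A.3(b) on $(0,t_2]$ and Lemma A.4 on $[t_2,t_1]$. On the latter interval the Gaussian term contributes $O(N^{-1/2})$. Thus
$$\Delta\Big(\frac{S_n}{\sigma_j\sqrt n}\Big)\le C\int_0^1e^{-cNt^2}\max_{k\le n}\big|\varphi_k(t)-e^{-k\sigma_j^2t^2/2}\big|\,\frac{dt}t+CN^{-1/2}.\tag{A.11}$$

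For $j=2$ insert Lemma A.2(b) with $a=n$. Since $G$ is concave and non-decreasing,
$$G(Jt)+G(J/n)\le(2+t\sqrt N)\,G(J/\sqrt N).$$
Integration gives $CR_2$.

For $j=1$, inserting Lemma A.2(a) gives $C\big(N^{-\zeta_1/2}+n(P^\tau/n)^{(\kappa+1)/(\kappa+2)}\big)$. The result for $j=2$, together with $|\sigma_2^2/\sigma_1^2-1|\le CV$, gives $C(N^{-\zeta_1/2}+V)$. The smaller of these two bounds is $CR_1$. ∎

## B Proofs of the theorems

### B.1 Upper bounds

We use the elementary inequality
$$\Delta(aT+a')\le\Delta(T)+C|a^2-1|+|a'|,\qquad a>0.\tag{B.1}$$

**Proof of Theorem 1.** (a), (b) The bound $R_2\le CN^{-\gamma_0/2}$ follows from (A.4). For the main claims we use the standard inversion of a ratio into a linear inequality.

We have $|m_h|\le C$. For $|s|\le1$ put $\xi_i(s)=\xi_i-s(K_i-EK_0)$. Both $\xi_i(s)$ and $K_i-EK_0$ are centered and bounded in modulus by $C(W_i+P)$. They therefore satisfy (A.1) with a larger $M$.

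Let $B=\sum_{i=1}^nK_i/(nEK_0)$. Lemma A.1 gives $E(B-1)^2\le C/N$, and so $\Pr(B=0)\le C/N$. Let $\sigma_j(s)$ be defined by (2) for $\xi_i(s)$. Both standard deviations are seminorms, so $|\sigma_j(s)-\sigma_j|\le C|s|\sqrt P$.

For $|z|\le c\sqrt N$ with $c$ small, set $s=z\sigma_j/(\sqrt nEK_0)$. Then $|s|\le1$ and $|\sigma_j(s)/\sigma_j-1|\le C|z|/\sqrt N\le1/2$. On $\{B>0\}$,
$$T_j\le z\iff\sum_{i=1}^nK_i(Y_i-m_h-s)\le0\iff\sum_{i=1}^n\xi_i(s)\le z\sigma_j\sqrt n.$$
Proposition A.1 gives $|\Pr(T_j\le z)-\Phi(z\sigma_j/\sigma_j(s))|\le CR_j$. Moreover,
$$|\Phi(z\sigma_j/\sigma_j(s))-\Phi(z)|\le Cz^2e^{-z^2/8}N^{-1/2}.$$
Monotonicity of distribution functions extends the bound to $|z|>c\sqrt N$.

(c) The first claim is in Lemma A.1. For the second, note that $|\widehat m(x)|\le\max_{i\le n}W_i$, so $\|\widehat m(x)\|_p\le CN^{1/p}$. We may therefore assume that $N$ is large.

Let $A=S_n/(nEK_0)$. Then $EA=0$, $EA^2\le C/N$, and $\widehat m(x)-m_h=A/B$ on $\{B>0\}$. If $B<1/8$, the sums of $K_i$ over the first and the last $\lfloor n/3\rfloor$ dates are both below half their means. Chebyshev's inequality and mixing give $\Pr(B<1/8)\le CN^{-2}$. Consequently
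$$|E\widehat m(x)-m_h|\le8E|A(B-1)|+E\big(|\widehat m(x)-m_h|+|A|\big)1_{\{B<1/8\}}\le C\big(N^{-1}+N^{-2+3/p}\big).$$
Finally, $2-3/p=1/2+3\zeta/(2p)\ge(1+\zeta_1)/2$. The statement on centering follows from (B.1). ∎

**Proof of Corollary 1.** We have $\sigma_1^2=EK_0^2\{\mu_2(X_0)+(m(X_0)-m_h)^2\}$, $EK_0^2\ge(EK_0)^2/P\ge L^2P$ and $|m_h-m(x)|\le M\bar h^\delta$. Hence $\sigma_1^2\ge L^3P$ and
$$\Big|\frac{\sigma_1^2}{\mu_2(x)EK_0^2}-1\Big|\le C(\omega(h)+\bar h^{2\delta}).$$
Apply Theorem 1(a), (c) and (B.1). ∎

### B.2 Lower bounds

Take $x=0$, $h=P\le1/2$ and $K_i=I_i$. Consider integers $1\le d\le l\le n/2$ and numbers $y\ge1$, $\pi>0$ with
$$\pi\le l^{-\kappa-1},\qquad \pi dy^p\le P,\qquad \pi d(d-1)y^2\le lP^{1+\tau},\qquad v:=\pi d^2y^2/P\le c_0,\tag{B.2}$$
where $c_0\le1/2$ is a small absolute constant. We build a process from the following independent ingredients.

- At each date $a\in\mathbb Z$ a Poisson($\pi$) number of episodes start. Each selects a uniformly random subset of size $d$ from $\{a,\dots,a+l-1\}$. It also draws a mark $\eta$, equal to $2$ with probability $1/3$ and to $-1$ otherwise. It gives the summand $y\eta$ to every selected date.
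- Each date also receives a Poisson($w$) number of standard normal summands, where $w=-\log(1-P)-\pi d\in[P/2,2P]$.

A date is active if it receives a summand, which happens with probability $P$. At an active date, $Y_i$ is the total of the summands and $X_i$ is uniform on $[0,P]$. At any other date, $Y_i$ is standard normal and $X_i$ is uniform on $(P,1]$.

Then $X_i$ is uniform on $[0,1]$ and $\mu_2$ is constant on $[0,P]$. Each $Y_i$ has mean zero given all the regressors. Hence $m=m_h=E\widehat m(x)=0$ and $T_1=T^*$.

**Lemma B.1** *This process satisfies Assumptions 1-3 with constants depending only on $\zeta$, and $\sigma_1^2,\sigma_2^2\in[P/2,3P]$. For $N\ge1$:*

*(a) if $d\ge4$ and $dy\le\sqrt{N/2}$, then $\Delta(T_1)\ge cv-CN^{-1/2}$;*

*(b) if $d=l$, then $\Delta(T_2)\ge cv\min(1,dy/\sqrt N)-CN^{-1/2}$.*

**Proof of Lemma B.1.** Clearly $\alpha(k)=0$ for $k\ge l$. Removing the episodes whose windows contain both $0$ and $1$ makes the past and the future independent, and changes the process with probability at most $\pi l$. So $\alpha(k)\le3\pi l\le3k^{-\kappa}$ for $k<l$.

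The variable $W_i$ is at most the sum of $1+|\text{summand}|$ over the summands at date $i$. This is a compound Poisson sum with mean count less than one. Therefore
$$EW_0^p\le C(w+\pi dy^p)\le CP,\qquad EW_0W_k\le CP^2+9\pi y^2d(d-1)/l\le CP^{1+\tau}.$$
Since $E\eta=0$ and $E\eta^2=2$, we have $\sigma_j^2=w+2\pi d^2y^2\vartheta_j$, with $\vartheta_1=1/d$ and $\vartheta_2=1$.

Put $\tilde T=S_n/(\sigma_j\sqrt n)$ and $r=dy/(\sigma_j\sqrt n)$, so that $\pi nr^2\asymp v$. Let $o_a$ be the fraction of the subset of an episode started at $a$ that falls in $\{1,\dots,n\}$. Then $\sum_aEo_a=n$, and $o_a=1$ for $1\le a\le n-l+1$, which is at least $n/2$ values. The compound Poisson formula gives, for $1/2\le t\le1$,
$$Ee^{\mathrm it\tilde T}=\exp\{-t^2/2+\Psi(t)+O(1/N)\},\qquad \Psi(t)=\pi\sum_aE\big(e^{\mathrm itr\eta o_a}-1\big)+\pi nr^2t^2\vartheta_j.$$
Since $|Ee^{\mathrm iz\eta}-1|\le z^2$, we always have $|\Psi|\le Cv$. There are three cases.

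- In (a), $r\le1$. Using $1-\cos z\ge z^2/3$ for $|z|\le2$, we get $-\operatorname{Re}\Psi\ge\pi nr^2t^2(1/3-1/4)\ge cv$.
- In (b) with $r>1$, use $\sum_aEo_a^2\le n$ and $\cos z-1+z^2/2\ge c\min(z^2,z^4)$. This gives $\operatorname{Re}\Psi\ge cv$.
- In (b) with $r\le1$, the identity $E\sin z\eta=-\frac23\sin z\,(1-\cos z)$ gives $-\operatorname{Im}\Psi\ge cvr$. Taylor's formula gives $|\Psi|\le C\pi(nr^3+lr^2)\le Cvr$, because $d=l$ implies $l/n\le2r$.

Let $v'=v$ in (a) and $v'=v\min(1,r)$ in (b). In every case $|\Psi|\le Cv'$ on $[1/2,1]$, while its real or imaginary part has constant sign and modulus at least $cv'$.

Fix a smooth non-zero $g\ge0$ supported in $[1/2,1]$, and put $f(z)=\int g(t)e^{\mathrm itz}dt$. For small $c_0$,
$$\Big|Ef(\tilde T)-\int f\,d\Phi\Big|\ge cv'-Cv'^2-C/N\ge cv'/2-C/N.$$
The function $f$ is bounded and Lipschitz, and $T_j=\tilde T/B$ on $\{B>0\}$. Hence
$$E|f(T_j)-f(\tilde T)|\le CE|\tilde T(B-1)|+C\Pr(B<1/2)\le CN^{-1/2}.$$
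Integration by parts gives $|Ef(T_j)-\int f\,d\Phi|\le\Delta(T_j)\int|f'|$, and the integral is finite. ∎

**Proof of Theorem 2.** First let the data be independent, with $X_i$ uniform and $Y_i$ a symmetric sign independent of $X_i$. The count $\nu=\sum I_i$ is even with probability at least $1/2$, and exceeds $4N$ with probability at most $1/4$. Given an even $\nu$, the signs sum to zero with probability at least $(2\nu+1)^{-1/2}$. So $T_j$ has an atom of size at least $cN^{-1/2}$, and $\Delta(T_j)\ge cN^{-1/2}$.

This settles the case of bounded $N$. By taking whichever process gives the larger distance, it also allows us to drop the term $CN^{-1/2}$ in Lemma B.1. It remains to attain each term of $R_j$ separately for large $N$.

*The term $N^{-\zeta_1/2}$.* Only $\zeta<1$ remains. Take $d=l=1$, $y=\sqrt N$ and $\pi=c_0PN^{-p/2}$. Then (B.2) holds with $v=c_0N^{-\zeta/2}$, and $T_1=T_2$. Lemma B.1(b) applies.

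*The terms due to dependence.* For an integer $l\ge1$ put
$$a_l=\min\{(P^{1+\tau}l^\kappa)^{1/2},(Pl^\kappa)^{1/p}\},\qquad J(l)=la_l,\qquad V(l)=l^{1-\kappa}a_l^2/P.$$
The two expressions in the minimum cross at $l=\ell$, where both equal $P^{-\tau/\zeta}\ge1$. It follows that
$$V(l)=V\min\{(J(l)/J)^{2/(\kappa+2)},\ (J(l)/J)^{-\gamma}\}\le1.\tag{B.3}$$
Also $J(l)$ is increasing, $J(1)\le1$ and $J(l+1)\le CJ(l)$.

When $J(l)\ge1$, set
$$d=\lfloor l\min(1,a_l)\rfloor,\qquad y=\max(1,a_l),\qquad \pi=c_0l^{-\kappa-1}.$$
Then $J(l)/2\le dy\le J(l)$ and $c_0V(l)/4\le v\le c_0V(l)$. The second inequality of (B.2) follows from $a_l^p\le Pl^\kappa$ if $a_l\ge1$, and from $\pi d\le vP$ if $a_l<1$. The third follows from $a_l^2\le P^{1+\tau}l^\kappa$. Every choice of $l$ below is at most $C\max(1/P,\sqrt N)$, and hence at most $n/2$ for large $N$.

For $T_1$, take the largest $l\le4\lceil\ell\rceil$ with $J(l)\le\sqrt{N/2}$. For large $N$ we have $d\ge4$ and $J(l)\asymp\min(J,\sqrt N)$. Lemma B.1(a) and (B.3) give the order
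$$V\min(1,\sqrt N/J)^{2/(\kappa+2)}=\min\{V,\ (nP^{\tau(\kappa+1)})^{1/(\kappa+2)}\}.$$

For $T_2$ we take $l\ge\ell$, so that $d=l$ and Lemma B.1(b) applies. If $\gamma\ge1$ or $J\ge\sqrt N$, the choice $l=\lceil\ell\rceil$ gives the order $V\min(1,J/\sqrt N)$. Otherwise take the least $l$ with $J(l)\ge\sqrt N$. Then $J(l)\asymp\sqrt N$, and (B.3) gives the order $V(J/\sqrt N)^\gamma$. ∎
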